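\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cts}{\text{\sc cts}}
\newcommand{\ctw}{\text{\sc ctw}}
\newcommand{\kt}{\text{\sc kt}}

\title{\bf When Context Tree Switching Gains a Power of $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context Tree Switching (CTS) is known to lose little against Context Tree Weighting (CTW).
This paper asks how much it can win on stationary data.
For a fixed depth $D$ and an irreducible finite-state source satisfying a nondegeneracy condition, the answer is governed by an exponent $\kappa$, the value of a finite-dimensional optimization problem.
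If $\kappa>1$, CTS loses $D\ln n+O(1)$ nats on average.
If $\kappa<1$, it wins $n^{1-\kappa+o(1)}$ nats, on average and almost surely.
Markov sources of order $D+1$ already make $\kappa$ arbitrarily small.
Deeper trees do not always close the gap.
We construct a stationary ergodic source on which CTS of any depth at least $\ln^3 n$ has expected redundancy at most $n^{1/4+o(1)}$, while every mixture of suffix trees with Krichevsky-Trofimov estimators has expected redundancy $\Omega(n^{1/3})$.
\end{abstract}

\section{Introduction}

Context Tree Switching \cite{cts} modifies Context Tree Weighting \cite{ctw} by letting each node of the context tree switch, at rate $1/t$, between its own estimator and its children.
Veness, Ng, Hutter and Bowling showed that this adds only a logarithmic term to the redundancy bound of CTW.
They also observed improvements on real files, and suggested that CTS may do better when the data does not come from a single tree source in the model class.

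This paper makes that suggestion quantitative for \emph{stationary} sources, where one might expect little to happen.
The best tree of a given depth never changes, and the prior expects only $O(\ln n)$ switches.
We show that the gain can nevertheless be a power of $n$.
The reason is that the switching weights remember the recent past, so that they supply memory which the contexts lack.

There are two main results.
Theorem~\ref{thm:fixed} determines the exponent of the gain at every fixed depth, for every nondegenerate finite-state source.
Theorem~\ref{thm:deep} gives a specially constructed source on which CTS, with a polylogarithmic depth, is polynomially better than CTW of any depth and with any prior over trees.
Both concern the basic CTS algorithm, without modification.

\section{Background}

Logarithms are natural, and $(a)_+:=\max\{a,0\}$.
The length of a binary string $c$ is $l(c)$, the empty string is $\epsilon$, and $c'\succ c$ means that $c$ is a proper suffix of $c'$.
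The past $x_{\le0}$ is available to all coders, who use it only to form contexts.

\subsection{Contexts and Weighting}

Time $t$ \emph{visits} the context $c$ if $c$ is a suffix of $x_{<t}$.
Suppose $c$ was visited $N$ times during $1,\dots,t-1$, and that $N'$ of these visits produced the symbol $x_t$.
The Krichevsky-Trofimov (KT) estimator \cite{kt} then gives $x_t$ the probability $\xi_{c,t}:=(N'+\frac12)/(N+1)$.
This estimator is the Beta$(\frac12,\frac12)$ mixture of Bernoulli laws.
Over at most $n$ visits it loses at most $\ln(2\sqrt n)$ against any one of them \cite{ctw}.

A \emph{tree} $\cS$ is a finite set of contexts, its leaves, such that every past has exactly one suffix in $\cS$.
Its internal nodes are the proper suffixes of its leaves.
We write $\xi_{\cS,t}$ for the KT probability at the leaf visited at time $t$, and $\kt_\cS(x_{1:n}):=\prod_{t\le n}\xi_{\cS,t}$.
Let $\cC_D$ be the set of trees of depth at most $D$, where $D\ge1$, and let $\cK:=\{c:l(c)<D\}$.
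If $\Gamma_D(\cS)$ counts the nodes of $\cS$ that lie in $\cK$, then
\[
\ctw_D(x_{1:n}):=\sum_{\cS\in\cC_D}2^{-\Gamma_D(\cS)}\kt_\cS(x_{1:n}).
\]
The expected redundancy of a coding distribution $Q$ on a stationary source $\mu$ is
\[
R_n(Q):=\E\ln\frac{\mu(X_{1:n}\mid X_{\le0})}{Q(X_{1:n})}.
\]

\subsection{Switching}

CTS stores two weights at each $c\in\cK$, one for the KT estimator and one for the children.
Only their ratio $o_{c,t}$ matters.
It starts at $1$ and changes only when $c$ is visited.
At time $t$, put $q_{c,t}:=\xi_{c,t}$ for the visited context of length $D$.
For each shorter visited context $c$, with visited child $c^+$, put
\begin{equation}\label{eq:cts}
q_{c,t}:=\frac{o_{c,t}\,\xi_{c,t}+q_{c^+,t}}{o_{c,t}+1},\qquad
\tilde o_{c,t}:=o_{c,t}\frac{\xi_{c,t}}{q_{c^+,t}},\qquad
o_{c,t+1}:=\frac{\tilde o_{c,t}+1/t}{1+\tilde o_{c,t}/t}.
\end{equation}
Then $\cts_D(x_{1:n}):=\prod_{t\le n}q_{\epsilon,t}$.
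These are the update equations of \cite[Section 3.1]{cts}, with $o_c=k_c/s_c$ and $\alpha_{t+1}=1/(t+1)$.
Notice that $1/t\le o_{c,t}\le t$ and $q_{c,t}\ge1/(2t)$.

\paragraph{Discussion}
The analyses of CTS and its descendants that we know of \cite{cts,skip,hpf} bound the loss relative to a fixed tree.
The best known benefit of switching on stationary data is the catch-up phenomenon of van Erven, Gr\"unwald and de Rooij \cite{erven}, which removes logarithmic factors from nonparametric rates.
Koolen and de Rooij \cite{koolen} develop the view of switching codes as hidden Markov models.

The closest precedent for Theorem~\ref{thm:fixed} comes from statistical physics.
A single switch with a constant rate essentially multiplies matrices $\left(\begin{smallmatrix}1&\varepsilon\\ \varepsilon Z&Z\end{smallmatrix}\right)$, where $Z$ is a likelihood ratio.
Suppose the $Z$ are i.i.d., with $\E\ln Z<0$ and $\E Z^\lambda=1$ for some $\lambda\in(0,1)$.
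Derrida and Hilhorst \cite{dh} predicted that the Lyapunov exponent is then of order $\varepsilon^{2\lambda}$.
Genovese, Giacomin and Greenblatt \cite{ggg} proved a sharp form of this under regularity assumptions.
Our exponent at depth one is theirs, and the picture of the log-odds as a walk between two walls also comes from that literature.
At larger depths each switch receives the output of the switches below it, and this interaction has to be analyzed.

\subsection{Finite-State Sources}

A \emph{finite-state source} is a binary process $X_t=f(\Sigma_t)$, where $\Sigma$ is a stationary, irreducible Markov chain on a finite set.
This covers irreducible Markov sources of any order and irreducible hidden Markov sources.
By passing to blocks of states, we may assume that $\Sigma_t$ determines $X_{t-D:t}$.
Let $\theta_c(x):=\mu(cx)/\mu(c)$.

\begin{defn}
The source is nondegenerate at depth $D$ if every word of length $D+1$ has positive probability, and $\theta_{0c}\neq\theta_{1c}$ whenever $l(c)=D-1$.
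\end{defn}

For such a source, define $\zeta_t=\zeta(\Sigma_t)\in\mathbb R^\cK$ by
\[
\zeta_{c,t}:=\mathbb I[t\text{ visits }c]\,\ln\frac{\theta_c(X_t)}{\theta_{X_{t-D:t-1}}(X_t)} .
\]
This is the advantage of stopping at $c$ over using the full depth.
Its mean is $-m_c$, where
\[
m_c:=\sum_{s\succ c,\;l(s)=D}\mu(s)\,\mathrm{KL}(\theta_s\|\theta_c)>0 .
\]

Let $P$ be the transition matrix of $\Sigma$.
Let $\Lambda(u)$ be the logarithm of the Perron root of the matrix with entries $P(a,b)e^{\langle u,\zeta(b)\rangle}$, and let $\Lambda^*(v):=\sup_u\{\langle u,v\rangle-\Lambda(u)\}$.
We use the following standard result \cite[Theorem 3.1.2]{dz}: from any initial state, the averages $k^{-1}\sum_{t\le k}\zeta_t$ satisfy the large deviation principle with the good convex rate function $\Lambda^*$.
Since $\Lambda$ is differentiable, $\Lambda^*$ vanishes only at $\E\zeta_t$.
The same holds with any other function of $\Sigma_t$ in place of $\zeta$.

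\section{The Gain from Switching}

We study $\Delta_n:=\ln\cts_D(x_{1:n})-\ln\ctw_D(x_{1:n})$, the number of nats that switching saves.

\subsection{Individual Sequences}

Define $g_{c,t}:=\ln(1+\tilde o_{c,t}/t)$ if $t$ visits $c\in\cK$, and $g_{c,t}:=0$ otherwise.
Let $G_n:=\sum_{t\le n}\sum_{c\in\cK}g_{c,t}$.
Let $\omega_n$ be the posterior weight that CTW gives to the full tree $\{0,1\}^D$ after $n$ symbols.

\begin{lem}\label{lem:identity}
For every sequence,
\begin{equation}\label{eq:identity}
\Delta_n=G_n-D\ln(n+1)+\sum_{c\in\cK}\ln(1+o_{c,n+1})+\ln\omega_n .
\end{equation}
In particular, $\Delta_n=G_n+O(\ln n)$ for fixed $D$.
\end{lem}
\begin{proof}
By Equation~\ref{eq:cts}, at a visit to $c$ we have
\begin{equation}\label{eq:step}
\ln\frac{q_{c,t}}{q_{c^+,t}}=\ln\frac{1+\tilde o_{c,t}}{1+o_{c,t}}
=\ln\frac{1+o_{c,t+1}}{1+o_{c,t}}+g_{c,t}-\ln\frac{t+1}{t}.
\end{equation}
Sum over the $D$ visited nodes and over $t$.
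The left side telescopes to $\ln(\cts_D/\kt_{\{0,1\}^D})$.
Substituting $\omega_n=2^{-|\cK|}\kt_{\{0,1\}^D}/\ctw_D$ gives Equation~\ref{eq:identity}.
Finally, every $\kt_\cS$ with $\cS\in\cC_D$ is at most the maximum likelihood of order $D$, so $2^{-|\cK|}(2\sqrt n)^{-2^D}\le\omega_n\le1$.
\end{proof}

The terms of $G_n$ are nonnegative, so rare favorable events cannot be cancelled by what happens between them.
The same calculation gives a tree version of the usual Fixed-Share tracking bound \cite{hw}.

\begin{lem}\label{lem:track}
Let $\cS_1,\dots,\cS_n\in\cC_D$ have depth at most $d$, and let $\cS_0$ have no nodes.
Let $M$ count the pairs $(t,c)$ such that $c$ is a leaf of $\cS_t$ but not of $\cS_{t-1}$, or an internal node of $\cS_t$ but not of $\cS_{t-1}$.
Then, for every sequence,
\[
-\ln\cts_D(x_{1:n})\le-\sum_{t\le n}\ln\xi_{\cS_t,t}+(M+d+1)\ln(n+1).
\]
\end{lem}
\begin{proof}
Write $\ln(\xi_{\cS_t,t}/q_{\epsilon,t})$ as the sum of $\ln(q_{c^+,t}/q_{c,t})$ over the visited internal nodes of $\cS_t$, plus $\ln(\xi_{c,t}/q_{c,t})$ at the visited leaf.
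By Equation~\ref{eq:step}, an internal term is at most $\ln\frac{1+o_{c,t}}{1+o_{c,t+1}}+\ln\frac{t+1}t$.
The leaf term vanishes at depth $D$.
Otherwise, by symmetry, it obeys the same bound with $1/o$ in place of $o$.
Over each of the $M$ maximal intervals in which a node keeps its role, the first parts telescope to at most $\ln(n+1)$.
The second parts total at most $(d+1)\ln(n+1)$.
\end{proof}

\subsection{Fixed Depth}

Near time $n$, call $1+\ln o_{c,t}/\ln n$ the \emph{height} of $c$.
It lies essentially in $[0,2]$ and is usually near $0$.
Above height $1$, the node overrides its children, which changes the input to all of its ancestors.
At height $y$, a visit adds about $n^{y-2}$ to $G_n$.
The next definition describes the heights when both time and the partial sums of $\zeta$ are measured in units of $\ln n$.

\begin{defn}\label{def:kappa}
For a bounded path $\phi:[0,T]\to\mathbb R^\cK$ with $\phi(0)=0$, define, from the longest contexts to the root,
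\begin{equation}\label{eq:heights}
\psi_c:=\phi_c-\sum_{c'\in\cK,\;c'\succ c}(y_{c'}-1)_+,\qquad
y_c(\tau):=\sup_{0\le\sigma\le\tau}\{\psi_c(\tau)-\psi_c(\sigma)\}.
\end{equation}
Let $H(\phi):=\min\{2,\max_c\sup_\tau y_c(\tau)\}$.
The switching exponent of the source is
\[
\kappa:=\inf_\phi\,\{I(\phi)+2-H(\phi)\},\qquad\text{where } I(\phi):=\int_0^T\Lambda^*(\dot\phi(\tau))\,d\tau
\]
and the infimum is over continuous, piecewise linear paths of any duration $T\ge0$.
\end{defn}

\begin{thm}\label{thm:fixed}
Fix $D\ge1$ and a finite-state source that is nondegenerate at depth $D$.
\begin{enumerate}
\item[(a)] If $\kappa<1$, then $\E\Delta_n=n^{1-\kappa+o(1)}$, and $\Delta_n=n^{1-\kappa+o(1)}$ almost surely.
\item[(b)] If $\kappa=1$, then $\E|\Delta_n|\le n^{o(1)}$.
\item[(c)] If $\kappa>1$, then $\E\Delta_n+D\ln n$ converges to a finite limit.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.
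\end{proof}

Thus, away from the critical value, CTS either pays the whole price of never switching or wins a power of $n$.
CTW is within $O(\ln n)$ of the best Markov model of order $D$ fitted in hindsight.
In case (a), CTS therefore beats that model by $n^{1-\kappa+o(1)}$ as well.

\paragraph{Evaluating the Exponent}
Let $\mathbf e_c$ be the unit vector of coordinate $c$, and define the Cram\'er root
\[
\lambda_c:=\sup\{\lambda\ge0:\Lambda(\lambda\mathbf e_c)\le0\}\in(0,\infty].
\]

\begin{prop}\label{prop:kappa}
Under the assumptions of Theorem~\ref{thm:fixed}:
\begin{enumerate}
\item[(a)] $\min\{2,\min_c\lambda_c\}\le\kappa\le\min\{2,\min_c2^{D-l(c)}\lambda_c\}$. In particular, $\kappa>0$.
\item[(b)] If $D=1$, or more generally if $\lambda_c\ge2\lambda_\epsilon$ for all $c\ne\epsilon$, then $\kappa=2\min\{1,\lambda_\epsilon\}$.
\item[(c)] The infimum defining $\kappa$ can be restricted to paths with at most $2^D$ linear pieces.
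\end{enumerate}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Growing Depth}

One might suspect that switching merely compensates for a depth that is too small.
We now construct a source for which this is false.
It occasionally repeats one bit many times, with random padding between the repetitions.
A tree can see the previous repetition only by branching on all of the padding.
CTS can instead store the bit in its weights.

\paragraph{The Source}
We write text in the eight letters $\mathtt0,\mathtt1,\mathtt a,\mathtt b,\mathtt c,\mathtt p,\#,*$.
The letter with binary index $b_1b_2b_3$ is encoded as $110\,b_10\,b_20\,b_30$, so that $11$ occurs only at the start of a letter.
The letters $\mathtt0$ and $\mathtt1$ have indices $000$ and $001$.
Each of these two consists of the prefix $\mathsf h:=1100000$, a \emph{payload bit}, and a final $0$.
A \emph{record} is one of the headers
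\[
\mathsf A_j:=\mathtt a\#{*}^j,\qquad \mathsf B_j:=\mathtt{ab}\#{*}^j,\qquad
\mathsf C_j:=\mathtt{cb}\#{*}^j,\qquad \mathsf P_{j,i}:=\mathtt p{*}^j\mathtt p{*}^i\quad(1\le i\le j),
\]
followed by $\mathtt0$ or $\mathtt1$.
We call $j$ its \emph{scale}.

Fix a nonempty set $\cJ$ of positive integers.
The source concatenates independent \emph{phrases}.
For each $j\in\cJ$ there are three kinds, chosen with probabilities proportional to the following weights.
\begin{itemize}
\item Weight $2^{-\sqrt j}$: the record $\mathsf A_j\mathtt0$.
\item Weight $2^{-j}$: the record $\mathsf B_j\mathtt1$.
\item Weight $8^{-j}$: a \emph{burst}.
Draw a fair bit $z$ and write $\mathsf C_jz$.
After each $\mathsf C_j$ record, stop with probability $2^{-j}$.
Otherwise draw a fresh uniform \emph{pad} $w\in\{0,1\}^j$ and write $\mathsf P_{j,1}w_1\cdots\mathsf P_{j,j}w_j\,\mathsf C_jz$.
\end{itemize}
A burst of scale $j$ has mean length $O(j^22^j)$, so a phrase has finite mean length.
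Let $\mu_\cJ$ be the stationary ergodic version of this process.
In it, the phrase covering time $1$ is length-biased, and the other phrases are i.i.d.\ and independent of it.

\begin{thm}\label{thm:deep}
For the source $\mu_\cJ$:
\begin{enumerate}
\item[(a)] Uniformly over $D\ge\ln^3n$,
\[
R_n(\cts_D)\le n^{o(1)}\Bigl(1+\sum_{j\in\cJ}\min\{2^j,\,n8^{-j}\}\Bigr).
\]
\item[(b)] There is $a>0$ such that, for all sufficiently large $j\in\cJ$ and all $n\ge8^j$, every mixture $Q=\sum_\cS\pi_\cS\kt_\cS$ satisfies $R_n(Q)\ge a2^j$.
The prior $\pi$ may charge trees of any depth, and may depend on $n$ and on the source, but not on the data.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

When $\cJ$ contains all positive integers, the two bounds are $n^{1/4+o(1)}$ and $\Omega(n^{1/3})$.
When $\cJ=\{2^{2^k}:k\ge0\}$, they are $n^{o(1)}$ and $\Omega(n^{1/3})$ along the subsequence $n=8^j$, $j\in\cJ$.

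\section{A Worked Example}

Fix $0<p<\frac12$.
Let $Z$ be the stationary binary Markov chain that moves from $0$ to $1$ with probability $p$, and from $1$ to $0$ with probability $2p$.
Put $X_t:=X_{t-D}\oplus Z_t$.
This is a Markov source of order $D+1$ with positive transition probabilities.
In its stationary law, $X_{t-D:t-1}$ is uniform and independent of the whole process $Z$.
Hence $\theta_c=\frac12$ for $c\in\cK$, while the contexts of length $D$ predict $X_t=X_{t-D}$ with probability $\frac23$.
The source is nondegenerate, and $\zeta_{\epsilon,t}$ equals $\ln\frac34$ if $Z_t=0$ and $\ln\frac32$ if $Z_t=1$.

So $\Lambda(\lambda\mathbf e_\epsilon)$ is computed from a $2\times2$ matrix, whose smaller eigenvalue is below $1$ for $\lambda\ge0$.
Evaluating its characteristic polynomial at $1$ shows that $\Lambda(\lambda\mathbf e_\epsilon)>0$ exactly when
\[
1-(1-p)\left(\tfrac34\right)^\lambda-(1-2p)\left(\tfrac32\right)^\lambda+(1-3p)\left(\tfrac98\right)^\lambda<0 .
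\]
Therefore $\lambda_\epsilon<\frac12$ exactly when $p<p^*\approx0.2255$.
Also $\lambda_\epsilon=\frac14$ at $p\approx0.136$, and $\lambda_\epsilon\to0$ as $p\to0$.
For comparison, the source has order $D$ at $p=\frac13$.

For $D=1$, CTS thus wins $n^{1-2\lambda_\epsilon+o(1)}$ nats when $p<p^*$, and loses $\ln n+O(1)$ on average when $p>p^*$.

For general $D$, let $v:=\nabla\Lambda(\lambda_\epsilon\mathbf e_\epsilon)$, so that $\Lambda^*(v)=\lambda_\epsilon v_\epsilon$.
This vector is the limiting mean of $\zeta$ under an exponential tilt that involves only $Z$.
The contexts remain uniform and independent of $Z$ under the tilt, so $v_c=2^{-l(c)}v_\epsilon$.
Follow the slope $v$ until $\phi_\epsilon=2$.
No height other than the root's exceeds $1$, so $H=2$ and $\kappa\le2\lambda_\epsilon$.
At every depth, then, the gain is at least $n^{1-2\lambda_\epsilon-o(1)}$ when $p<p^*$, and its exponent tends to $1$ as $p\to0$.

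\section{Conclusion}

This paper has shown that Context Tree Switching can improve polynomially on Context Tree Weighting without any nonstationarity in the data.
At a fixed depth, for nondegenerate finite-state sources, the exponent of the improvement is given by a large deviations problem for nested reflected paths.
For a constructed source, a polynomial improvement persists against every prior over KT trees.

We have not determined the sign of the gain at $\kappa=1$, nor treated degenerate sources.
We also do not claim that the exponents $1/4$ and $1/3$ are extremal.
A natural next step is to find all pairs of redundancy exponents that CTS and CTW of unrestricted depth can have on one stationary source.

\appendix

\section*{Appendix A. Proof of Theorem \ref{thm:fixed}}

The proof follows the usual pattern of Freidlin-Wentzell exit problems.
Typical data resets the heights to zero, and excursions from zero are then controlled by large deviations.
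Induction in Equation~\ref{eq:heights} shows that $y$ and $H$ are Lipschitz functions of $\phi$ in the supremum norm, with a constant depending only on $D$.

\paragraph{Windows}
Let $L:=\ln n$.
A \emph{window} of duration $T$ starts at a time $u\in[n/2,n]$ and contains $\lfloor TL\rfloor$ symbols.
The duration stays fixed as $n\to\infty$.
For $0\le\tau\le T$, put $t(\tau):=u+\lfloor\tau L\rfloor$ and
\[
\Phi(\tau):=\frac1L\sum_{u\le t<t(\tau)}\zeta_t,\qquad
Y_c(\tau):=1+\frac{\ln o_{c,t(\tau)}}L,\qquad
\Psi_c:=\Phi_c-\sum_{c'\succ c}(Y_{c'}-1)_+ .
\]
Here and in Appendix B, sums over $c'$ range over $\cK$.
We always have $-o(1)\le Y_c\le2+o(1)$.

Call $u$ \emph{calibrated} if the empirical frequencies of the words $X_{t-D:t}$, $1\le t<u$, are within $\delta_n$ of their probabilities.
For a fixed tolerance, failure is exponentially unlikely.
We can therefore choose $\delta_n\to0$ so that each $u\in[n/2,n]$ is calibrated with probability at least $1-n^{-4}$, for large $n$.
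A window is calibrated if its start is.
In the deterministic estimates below, all error terms are uniform over calibrated windows.

In a calibrated window $\xi_{c,t}=\theta_c(X_t)+o(1)$.
Each $q_{c,t}$ is an average of such numbers, and so is bounded away from $0$.
Hence
\begin{equation}\label{eq:g}
g_{c,t(\tau)}=O\bigl(n^{Y_c(\tau)-2}\bigr).
\end{equation}
For $\sigma\le\tau$, let $\rho_c(\sigma,\tau)$ and $\gamma_c(\sigma,\tau)$ be the sums of $L^{-1}\ln(\xi_{c,t}/q_{c^+,t})$ and of $L^{-1}g_{c,t}$ respectively, over the visits to $c$ in $[t(\sigma),t(\tau))$.
Sum Equation~\ref{eq:step} over the nodes below $c$, and use $\ln(1+o_{c',t(\tau)})=L(Y_{c'}(\tau)-1)_++O(1)$.
This gives
\begin{equation}\label{eq:rho}
\rho_c(\sigma,\tau)=\Psi_c(\tau)-\Psi_c(\sigma)-\sum_{c'\succ c}\gamma_{c'}(\sigma,\tau)+o(1).
\end{equation}
Next, the update at a visit can be written as
\[
o_{c,t+1}=e^{-g_{c,t}}\Bigl(o_{c,t}\frac{\xi_{c,t}}{q_{c^+,t}}+\frac1t\Bigr).
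\]
Unrolling it expresses $o_{c,t(\tau)}$ as a sum of $O(L)$ positive terms, one for $o_{c,t(\sigma)}$ and one for each visit.
The logarithm of this sum is within $O(\ln L)$ of the logarithm of its largest term.
Since $1/t=\Theta(1/n)$ and $Y_c(\sigma)\ge-o(1)$, we get
\begin{equation}\label{eq:unroll}
-\gamma_c(\sigma,\tau)-o(1)\le
Y_c(\tau)-\max\Bigl\{Y_c(\sigma)+\rho_c(\sigma,\tau),\ \sup_{\sigma\le\sigma'\le\tau}\rho_c(\sigma',\tau)\Bigr\}\le o(1).
\end{equation}

Fix $\eta\in(0,\frac16)$, and let $m:=\min_cm_c$ and $T_0:=2D/m$.
A window of duration $T_0$ is \emph{typical} if $|\Phi_c(\tau)+m_c\tau|\le\eta$ for all $c$ and $\tau$.

\begin{lem}\label{lem:reset}
For large $n$, a calibrated typical window ends with $Y_c(T_0)\le3\eta$ for all $c$, whatever its initial heights.
\end{lem}
\begin{proof}
We show that $Y_c\le3\eta$ on $[2(D-l(c))/m,\,T_0]$, by induction from the longest contexts.
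Let $\sigma:=2(D-l(c)-1)/m$.
From $\sigma$ onwards, all nodes below $c$ have height at most $3\eta<\frac12$.
By Equations~\ref{eq:g} and~\ref{eq:rho}, $\rho_c$ then agrees with the increment of $\Phi_c$ up to $o(1)$.
The upper bound in Equation~\ref{eq:unroll} gives $Y_c(\tau)\le(2-m(\tau-\sigma))_++2\eta+o(1)$, which completes the induction.
\end{proof}

\begin{lem}\label{lem:approx}
There is a constant $C_1$, depending only on $D$, with the following property.
For each $T$ and all large $n$, a calibrated window of duration $T$ with $\max_cY_c(0)\le3\eta$ satisfies
\[
\bigl|\min\{2,\max_{c,\tau}Y_c(\tau)\}-H(\Phi)\bigr|\le C_1\eta .
\]
\end{lem}
\begin{proof}
Let $\tau^*$ be the first time at which some $Y_c$ exceeds $2-\eta$, or $T$ if there is none.
By Equation~\ref{eq:g}, $\gamma_c(0,\tau^*)=o(1)$ for every $c$.
Equations~\ref{eq:rho} and~\ref{eq:unroll} then show that, for $\tau\le\tau^*$,
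\[
\Bigl|Y_c(\tau)-\sup_{\sigma\le\tau}\{\Psi_c(\tau)-\Psi_c(\sigma)\}\Bigr|\le4\eta .
\]
Let $y$ be defined from $\Phi$ by Equation~\ref{eq:heights}.
In the supremum norm on $[0,\tau^*]$, we obtain $\|Y_c-y_c\|\le4\eta+2\sum_{c'\succ c}\|Y_{c'}-y_{c'}\|$.
By induction, $\|Y_c-y_c\|\le C\eta$ with $C$ depending only on $D$.
If no height exceeds $2-\eta$, this proves the claim.
Otherwise, both quantities being compared lie in $[2-(C+1)\eta,\,2]$.
\end{proof}

\begin{lem}\label{lem:ld}
The following hold conditionally on $(\Sigma_t)_{t<u}$, uniformly in this history and in $u$.
\begin{enumerate}
\item[(i)] For each piecewise linear $\phi$ with $I(\phi)<\infty$, $\Pr(\|\Phi-\phi\|\le\eta)\ge n^{-I(\phi)-o(1)}$.
\item[(ii)] For each duration $T$, $\E\,n^{H(\Phi)-2}\le n^{-\kappa+o(1)}$.
\item[(iii)] For some $\beta=\beta(\eta)>0$ and all large $n$, a window of duration $T_0$ is typical with probability at least $1-n^{-\beta}$.
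\end{enumerate}
\end{lem}
\begin{proof}
Cut $[0,T]$ into finitely many pieces of length at most $h$.
Since $\zeta$ is bounded, $\Phi$ moves by $O(h)$ within a piece.
We apply the large deviation principle to the average of $\zeta$ on each piece, and multiply the bounds using the Markov property.
The estimates are uniform because there are finitely many states.

For (i), include the breakpoints of $\phi$ among the cuts, and require each average to lie in the open ball of radius $h$ around the slope of $\phi$.
This has probability at least $n^{-I(\phi)-o(1)}$.
It forces $\|\Phi-\phi\|=O(h)$, which is at most $\eta$ for small $h$.

For (ii), cover the convex hull of the values of $\zeta$ by finitely many closed balls of radius $h$.
Given an assignment of balls to pieces, let $\phi$ be a path whose slope on each piece minimizes $\Lambda^*$ over the assigned ball.
The averages fall in the assigned balls with probability at most $n^{-I(\phi)+o(1)}$, or with superpolynomially small probability if $I(\phi)=\infty$.
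When they do, $H(\Phi)\le H(\phi)+O(h)$.
Each of the finitely many assignments thus contributes at most $n^{-\kappa+O(h)+o(1)}$.
Now let $h\to0$.

For (iii), if $h$ is small, an atypical window has a piece whose average is at distance at least $h$ from $\E\zeta_t$.
The infimum of $\Lambda^*$ over such averages is positive.
\end{proof}

\paragraph{Upper Bound}
Let $k:=\lceil3/\beta\rceil$, and consider $k$ consecutive windows of duration $T_0$, the last of which has $t(T_0)=n$.
Except with probability $O(n^{-3})$, all their endpoints are calibrated and at least one window is typical.
Let $\Phi^{(i)}$ be the path of the window of duration $kT_0$ that starts where the $i$th window ends.
Outside the exceptional event, Lemmas~\ref{lem:reset} and~\ref{lem:approx} and Equation~\ref{eq:g} give
\[
g_{c,n}\le O(n^{C_1\eta})\sum_{i\le k}n^{H(\Phi^{(i)})-2}.
\]
We always have $g_{c,n}\le\ln(1+2n)$, and the path of duration zero shows that $\kappa\le2$.
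The exceptional event is therefore negligible.
By Lemma~\ref{lem:ld}(ii), and since $\eta$ is arbitrary,
\begin{equation}\label{eq:upper}
\E\,g_{c,n}\le n^{-\kappa+o(1)} .
\end{equation}
If $\kappa\le1$, it follows that $\E G_n\le n^{1-\kappa+o(1)}$.
The same bound holds almost surely, by Markov's inequality and the Borel-Cantelli lemma along powers of two, because $G_n$ is increasing.
With Lemma~\ref{lem:identity}, this proves (b) and the upper bounds in (a).

\paragraph{Lower Bound}
Let $\kappa<1$, and take $\eta$ small.
Choose $\phi$ with $I(\phi)+2-H(\phi)\le\kappa+\eta<1$.
Then $I(\phi)<1$ and $H(\phi)>1$.
Place $\Theta(n/L)$ disjoint trials in $[n/2,n]$, each consisting of a window of duration $T_0$ followed by a window with the duration of $\phi$.
A trial succeeds if its first window is typical and its second has $\|\Phi-\phi\|\le\eta$.

By Lemma~\ref{lem:ld}, each trial succeeds with conditional probability at least $n^{-I(\phi)-o(1)}$, whatever happened before it.
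The number of successes thus dominates a binomial variable whose mean is a positive power of $n$.
By the Chernoff bound, with probability $1-O(n^{-2})$ there are at least $n^{1-I(\phi)-\eta}$ successes and all windows are calibrated.

On this event, Lemmas~\ref{lem:reset} and~\ref{lem:approx} apply to each successful trial.
Some height rises from at most $3\eta$ to at least $y:=H(\phi)-C_2\eta$, where $C_2$ depends only on $D$, and $y>\frac12$ for small $\eta$.
At the visit that takes it there, $\tilde o_{c,t}\ge o_{c,t+1}-1/t\ge n^{y-1}/2$, so $g_{c,t}\ge n^{y-2}/4$.
Hence
\[
G_n\ge\tfrac14\,n^{1-\kappa-(C_2+2)\eta}
\]
with probability $1-O(n^{-2})$.
Since $G_n\ge0$ always, Lemma~\ref{lem:identity} and the Borel-Cantelli lemma complete the proof of (a).

\paragraph{The Case $\kappa>1$}
By Equation~\ref{eq:upper}, $\E G_n$ has a finite limit.
It remains to show that the last two terms of Equation~\ref{eq:identity} tend to $0$ in mean.
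Both are always $O(\ln n)$.
By Lemmas~\ref{lem:reset} and~\ref{lem:ld}(iii), $o_{c,n}\le n^{-1/2}$ except with polynomially small probability.
This handles the first term.
For the second, suppose that $n$ is calibrated.
Then every $\cS\in\cC_D$ other than the full tree satisfies
\[
\frac1n\ln\frac{\kt_\cS(X_{1:n})}{\kt_{\{0,1\}^D}(X_{1:n})}=-\sum_{c\in\cS\cap\cK}m_c+o(1)\le-\frac m2 .
\]
So $\ln\omega_n=o(1)$ except with probability $n^{-4}$, which proves (c). \qed

\section*{Appendix B. Proof of Proposition \ref{prop:kappa}}

We consider only paths with $I(\phi)<\infty$.
For every finite $\lambda\in[0,\lambda_c]$ we have $\Lambda^*(v)\ge\lambda v_c$.
Since also $\Lambda^*\ge0$, the coordinate $\phi_c$ rises by at most $I(\phi)/\lambda_c$ over any interval.
If $\lambda_c<\infty$, this bound is attained by the straight path with slope $v^{(c)}:=\nabla\Lambda(\lambda_c\mathbf e_c)$.
Indeed, $\Lambda(\lambda_c\mathbf e_c)=0$ gives $\Lambda^*(v^{(c)})=\lambda_cv^{(c)}_c$, and $v^{(c)}_c>0$ by convexity and $m_c>0$.

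\paragraph{Part (a)}
Let $\lambda:=\min_c\lambda_c$.
If $I(\phi)\ge\lambda$, the objective $I+2-H$ is at least $\lambda$.
Otherwise no coordinate rises by more than $1$.
Induction from the longest contexts then gives $y_c\le1$ and $\psi_c=\phi_c$ for all $c$.
Hence $H\le\min\{1,I/\lambda\}$, and the objective is at least $\min\{2,1+\lambda\}$.
This proves the lower bound.

For the upper bound, recall that $\kappa\le2$.
If $\lambda_c<\infty$, follow the slope $v^{(c)}$ until $\phi_c=2^{D-l(c)}$.
There are $2^{D-l(c)}-2$ nodes of $\cK$ below $c$.
Either one of them ends at height at least $2$, or $\psi_c$ ends at a value of at least $2$.
In both cases $H=2$, while $I=2^{D-l(c)}\lambda_c$.

\paragraph{Part (b)}
By (a), we may assume that $\lambda_\epsilon<\infty$.
Consider a path with $I\le2\lambda_\epsilon$.
No coordinate other than the root's rises by more than $1$, so $\psi=\phi$ and $H\le I/\lambda_\epsilon$.
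Its objective is at least $\lambda_\epsilon H+2-H\ge2\min\{1,\lambda_\epsilon\}$.
Paths with $I>2\lambda_\epsilon$ satisfy the same bound trivially.
The straight path with slope $v^{(\epsilon)}$ and $I=2\lambda_\epsilon$ has $H=2$, and the path of duration zero has objective $2$.
One of these two attains the bound.

\paragraph{Part (c)}
Put $V_c:=\sum_{c'\succ c}(y_{c'}-1)_+$ and $U_c:=y_c+V_c$.
Equation~\ref{eq:heights} becomes
\[
U_c(\tau)=\max_{\sigma\le\tau}\{\phi_c(\tau)-\phi_c(\sigma)+V_c(\sigma)\},\qquad
V_c=\sum_{c'\in\{0c,1c\}\cap\cK}\max\{V_{c'},\,U_{c'}-1\}.
\]
Given $\phi$, fix $c$ and $\tau$ that maximize $y_c(\tau)$.
A \emph{schedule} consists of a time $\sigma_c\in[0,\tau]$ and, for each $c'\succ c$ in $\cK$, a time $\sigma_{c'}\in[0,\sigma_{p(c')}]$, where $p(c')$ is the parent of $c'$.
Its value is
\[
F(\sigma):=\phi_c(\tau)-\phi_c(\sigma_c)+\sum_{c'\succ c}\Bigl(\phi_{c'}(\sigma_{p(c')})-\phi_{c'}(\sigma_{c'})-\mathbb I[\sigma_{c'}<\sigma_{p(c')}]\Bigr).
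\]
Unfolding the recursion shows that $U_c(\tau)$ is the largest value of a schedule, and that $V_c(\tau)$ is the largest value of a schedule with $\sigma_c=\tau$.

Take as \emph{knots} the times $0$ and $\tau$, together with the at most $2^D-1$ times of a schedule attaining $U_c(\tau)$.
Let $\bar\phi$ interpolate $\phi$ linearly between the knots.
It has at most $2^D$ pieces, and $I(\bar\phi)\le I(\phi)$ by Jensen's inequality.
The chosen schedule keeps its value, so $\bar U_c(\tau)\ge U_c(\tau)$.

Now take a schedule attaining $\bar V_c(\tau)$.
If one of its times is not a knot, move together all the entries equal to that time.
The value is affine in their position until they meet a knot or another entry, and meeting another entry can only remove penalties.
They can therefore be moved in one direction, as far as such a meeting, without lowering the value.
Repeating this puts every entry on a knot, where $\bar\phi=\phi$.
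Thus $\bar V_c(\tau)\le V_c(\tau)$.
We conclude that $\bar y_c(\tau)\ge y_c(\tau)$, and so $H(\bar\phi)\ge H(\phi)$. \qed

\section*{Appendix C. Proof of Theorem \ref{thm:deep}}

We identify text with its binary encoding.
Constants may depend on $\cJ$.
Number the phrases so that phrase $0$ covers time $1$.

A \emph{repeat} is the payload bit of a $\mathsf C_j$ record that follows a $\mathsf P_{j,j}$ record.
The \emph{short context} of a time consists of the part of the current record already written, the previous record, and one more letter.
Since $11$ marks the starts of letters, and the letters $\mathtt0,\mathtt1$ mark the ends of records, a short context is parsed in the same way wherever it occurs.
The headers form a Markov chain, and every payload other than a repeat is either fixed by its header or a fresh fair bit.
So the short context determines whether the next bit is a repeat.
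If it is not, the short context also determines its law given the entire past.

A repeat of scale $j$ has a \emph{long context} $ze_w$.
Here $z$ is the payload bit of the previous $\mathsf C_j$ record, and $e_w$ is the string between that bit and the repeat, which is determined by the pad $w\in\{0,1\}^j$.
Under $\mu_\cJ$, every visit to $ze_w$ produces $z$.

\paragraph{Part (a)}
Let $j_{\max}:=(4\log_2n)^2$.
The probability that one of the phrases $-1,0,\dots,n$ has scale above $j_{\max}$ is at most $n^{-3+o(1)}$.
Since $-\ln\cts_D\le n\ln(2n)$, this event contributes $o(1)$, and we exclude it.

Call a scale \emph{small} if $16^j\le n$, and \emph{large} otherwise.
Let $\cS$ be the smallest tree whose nodes include all short contexts with scales at most $j_{\max}$, and all long contexts of small scales in $\cJ$.
Its depth is $O(\ln^2n)$, so $\cS\in\cC_D$ for large $n$.
Its size satisfies
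\begin{equation}\label{eq:size}
|\cS|\le(\ln n)^{O(1)}\Bigl(1+\sum_{j\in\cJ\text{ small}}2^j\Bigr).
\end{equation}
Define the contexts
\[
c_{j,0}:=\#{*}^j\mathsf h,\qquad c_{j,1}:=\mathtt b\#{*}^j\mathsf h .
\]
The first is visited exactly at the payload bits of $\mathsf A_j$, $\mathsf B_j$ and $\mathsf C_j$ records.
The second is visited exactly at those of $\mathsf B_j$ and $\mathsf C_j$ records.
If $t$ lies in a burst of large scale $j$ with bit $z$, let $\cS_t$ be $\cS$ pruned so that $c_{j,z}$ is a leaf.
Otherwise let $\cS_t:=\cS$.

We apply Lemma~\ref{lem:track} to this sequence of trees, which is allowed because that lemma holds for each data sequence.
For large $j$, the subtree below $c_{j,z}$ has $(\ln n)^{O(1)}$ nodes.
Therefore
\begin{equation}\label{eq:changes}
\E M\le2|\cS|+(\ln n)^{O(1)}\Bigl(1+\sum_{j\in\cJ\text{ large}}n8^{-j}\Bigr).
\end{equation}

Call a time \emph{special} if it is the payload bit of a $\mathsf C_j$ record of large scale.
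At any other time, $\cS_t$ uses a leaf of $\cS$ that determines the true conditional law and is never visited at a special time.
Such a leaf is used on all of its visits.
The total excess loss at these times is thus at most $|\cS|\ln(2\sqrt n)$.

At a special time we bound the excess loss by the whole loss.
Suppose $c_{j,z}$ has so far produced the symbol $z$ at least $N$ times, and the other symbol $W$ times.
The loss is then at most
\[
\ln\Bigl(1+\frac{W+1/2}{N+1/2}\Bigr)\le\frac{2(W+1)}{N+1}.
\]
Note that $W$ does not change during the burst.

Let $K_j$ be the number of $\mathsf C_j$ records in phrase $0$.
A burst has a geometric number of such records, with second moment $O(4^j)$, so length biasing gives $\E K_j=O(j^22^{-j})$.
Each bit costs at most $\ln(2n)$, so the special times of phrase $0$ cost $O(\ln n)$ in expectation.

For a burst in phrase $k\ge1$, let $N$ count the phrases among $1,\dots,k-1$ that equal $\mathsf A_j\mathtt0$ (if $z=0$) or $\mathsf B_j\mathtt1$ (if $z=1$).
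Let $r$ be the probability of that phrase, and let $b$ be the mean contribution of one phrase to $W$.
A phrase that contributes to $W$ does not contribute to $N$.
Also, a Binomial$(i,r)$ variable $B$ satisfies $\E[1/(B+1)]\le1/((i+1)r)$.
Applying this with $i=k-2$ to the contribution of each of the phrases $1,\dots,k-1$, and with $i=k-1$ to the rest, gives
\[
\E\frac{W+1}{N+1}\le\frac br+\frac{1+\E K_j}{kr}.
\]
For $z=0$ we have $r=\Theta(2^{-\sqrt j})$ and $b=O(2^{-j})$.
For $z=1$ we have $r=\Theta(2^{-j})$ and $b=O(4^{-j})$.
In both cases the bound is $O(2^{\sqrt j-j}+2^j/k)$.

Phrase $k$ is independent of the earlier phrases, and has $O(4^{-j})$ special times of scale $j$ in expectation.
Summing over $k\le n$, scale $j$ contributes
\[
O\bigl(n8^{-j}2^{\sqrt j}+2^{-j}\ln n\bigr).
\]
For $j\le\log_2n$ we have $2^{\sqrt j}=n^{o(1)}$, and the larger scales contribute $O(1)$ in total.
Together with Lemma~\ref{lem:track} and Equations~\ref{eq:size} and~\ref{eq:changes}, this proves (a).

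\paragraph{Part (b)}
Let $E$ be the event that both of the following hold during times $1,\dots,n$:
\begin{itemize}
\item every visit to a long context $ze_w$ of scale $j$ produces $z$;
\item for at least half of the pads $w\in\{0,1\}^j$, both $0e_w$ and $1e_w$ are visited.
\end{itemize}

We first show that $\mu_\cJ(E)$ is bounded away from zero.
The first condition holds almost surely.
A burst of scale $j$ contains at least $2^{j+1}$ pads with probability bounded away from zero.
It then misses each pad with probability at most $e^{-2}$.
By Markov's inequality, it covers at least three quarters of the pads with conditional probability at least $1-4e^{-2}>0$.
Hence, for each $z$, a phrase is such a covering burst with bit $z$ with probability $\Omega(8^{-j})$.
By the law of large numbers, there is $a'>0$ such that phrases $1,\dots,\lfloor a'n\rfloor$ are complete by time $n$ with probability tending to $1$.
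Since $n\ge8^j$, these phrases include a covering burst for each value of $z$ with probability bounded away from zero.
Two such bursts share at least half of the pads.

We next show that, for every tree $\cS$ and every past,
\begin{equation}\label{eq:unlikely}
\kt_\cS(E)\le2^{-2^{j-1}}.
\end{equation}
Represent the KT estimator at each leaf that is a suffix of some $e_w$ as a mixture of Bernoulli laws, and condition on the parameters of these leaves.
For each pad $w$, designate one of $0e_w$ and $1e_w$ as follows.
If some suffix of $e_w$, possibly $e_w$ itself, is a leaf, then both contexts use its parameter, and we designate a context $ze_w$ for which $z$ has probability at most $\frac12$.
Otherwise $e_w$ is an internal node, and we designate $0e_w$.
In that case, the first visit to $0e_w$ uses a leaf that has never been visited, which gives $0$ the probability $\frac12$.

In both cases, the first visit to a designated context produces the required bit with conditional probability at most $\frac12$.
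These first visits occur at distinct times, and each is recognizable before its bit is drawn.
On $E$, at least $2^{j-1}$ of them occur and all produce the required bit.
This proves Equation~\ref{eq:unlikely}.

Averaging over $\cS$ and over the past, the same bound holds for $Q(E)$.
The data processing inequality now gives
\[
R_n(Q)\ge\mu_\cJ(E)\ln\frac1{Q(E)}-\ln2\ge a2^j
\]
for some $a>0$ and all sufficiently large $j$. \qed

\end{document}
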